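# Quadratic convergence and breakdown of the plain Newton method for Oja's vector field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be symmetric positive definite with simple eigenvalues, and let $2\le p<n$. The Jacobian of Oja's vector field $F(X)=AX-XX^TAX$ on $\mathbb R^{n\times p}$ is singular at every full-rank zero. We study the unmodified Newton method near these zeros, in exact arithmetic. For $p=2$, one short step guarantees that all later steps are defined and that the iterates converge Q-quadratically. The same holds for $p=3$ if the largest eigenvalue on the targeted invariant subspace is less than four times the smallest. In both cases, the method converges from all but a fraction $O(\varepsilon)$ of the $\varepsilon$-ball around a zero. If $p=3$ and the ratio exceeds four, or if $p\ge4$, an arbitrarily short step can be followed by an arbitrarily long one. For every $p$, any fixed number of steps shows quadratic decay when the starting point approaches a zero along a generic direction.

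## 1 Introduction

Fix integers $2\le p<n$ and a symmetric positive-definite matrix $A$ of order $n$ with simple eigenvalues. Oja's vector field
$$F(X)=AX-XX^TAX,\qquad X\in\mathbb R^{n\times p},$$
generates a flow that computes the principal subspace of $A$ [5, 10]. Its full-rank zeros are the orthonormal bases of the $p$-dimensional invariant subspaces of $A$. Because $F(XQ)=F(X)Q$ for every $Q$ in the orthogonal group $\mathrm O_p$, these zeros come in orbits, along which $\mathrm DF$ is singular. The classical theory therefore says nothing about the plain Newton method
$$X_{k+1}=X_k-\mathrm DF(X_k)^{-1}[F(X_k)]. \tag{1}$$

Absil, Ishteva, De Lathauwer and Van Huffel [1] observed numerically that (1) moves away from a zero after approaching it. They replaced it by a Newton method on the quotient by $\mathrm O_p$, which converges locally quadratically. Other fast methods for nonisolated zeros also alter the Newton equation, by regularization [7, 9], by truncating the rank of the Jacobian [12], or by stopping a Krylov solver early [6].

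Less is known about the unaltered method. The starlike convergence domains of Griewank [2] and of Izmailov, Kurennoy and Solodov [3] come with linear rates. The hypothesis of [3] also excludes a local error bound, which the full-rank zeros of $F$ satisfy. The closest precedent known to us is due to Szyld and Xue [8], who prove quadratic convergence of single-vector Newton-like methods to semisimple eigenvalues despite a singular Jacobian. There, the nonuniqueness comes from a linear eigenspace. Here the zeros form curved orbits, and (1) has poles arbitrarily close to them.

In this paper, we ask whether the exact iteration (1) avoids its own singularities. The answer depends on $p$ and on the ratio $\chi$ of the extreme eigenvalues of $A$ on the targeted subspace. If $p=2$, or if $p=3$ and $\chi<4$, then a short Newton step near a zero always lands where the degenerate part of the Jacobian is definite, and Q-quadratic convergence follows (Theorem 4.1). For the two-dimensional principal subspace, the first step need not even be short (Theorem 4.2). If $p=3$ and $\chi>4$, or if $p\ge4$, then a short step gives no control over the next one (Theorem 5.3), although a finite-step form of quadratic convergence survives (Theorem 5.2). Section 6 shows how errors in the residual can produce the behavior reported in [1].

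## 2 The Newton equation near an orbit of zeros

Fix a $p$-dimensional invariant subspace of $A$. Let $b_1,\dots,b_p$ be its eigenvalues, in any order, let $\chi=\max b_i/\min b_i$, and let $\mathcal S$ be the set of its orthonormal bases. The full-rank zeros of $F$ form finitely many such disjoint compact sets [1, §2].

We use the Frobenius inner product and norm. The letters $\Omega,\Omega'$ denote skew-symmetric $p\times p$ matrices. The letters $c,\gamma$ denote positive constants that depend only on $A$ and $\mathcal S$ and may change from line to line. A Newton step is *defined* when the Jacobian is invertible.

It is known that Oja's flow is a gradient flow (see, e.g., [11]). Explicitly, with $W=A^{1/2}X$,
$$g(W):=WW^TW-AW=-A^{1/2}F(X)$$
is the gradient of $\frac14\|WW^T-A\|^2$. Newton's method commutes with this change of variables and with the action of $\mathrm O_p$. We therefore give all proofs for $g$, near $\mathcal W=A^{1/2}\mathcal S$.

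The Jacobian of $g$ is the self-adjoint operator $J_W=M_W-A$, where
$$M_WZ=ZW^TW+WZ^TW+WW^TZ .$$
Since $\langle Z,M_WZ\rangle=\|ZW^T\|^2+2\|\operatorname{sym}(W^TZ)\|^2$, the operator $M_W$ is positive definite when $W$ has full rank. Put
$$q_W(Z)=ZZ^TW+ZW^TZ+WZ^TZ .$$
If $J_WZ=-g(W)$ and $Y=W+Z$, then expanding the cubic gives
$$g(Y)=q_W(Z)+ZZ^TZ=q_Y(Z)-2ZZ^TZ. \tag{2}$$

The *vertical space* at $W$ consists of the matrices $W\Omega$. As *horizontal space* we take its orthogonal complement $\mathcal H_W=\{H: W^TH\text{ is symmetric}\}$, with orthogonal projector $P_W$. The matrix
$$C(W)=W^Tg(W)=(W^TW)^2-W^TAW$$
is symmetric, so $g(W)$ is horizontal. Differentiating $g(WQ)=g(W)Q$ yields
$$J_W(W\Omega)=g(W)\Omega. \tag{3}$$

Given $W_*\in\mathcal W$, we can choose orthonormal coordinates in which $A=\operatorname{diag}(B,A_\perp)$ is diagonal, $B=\operatorname{diag}(b_i)$, and $W_*=\binom{B^{1/2}}0$. Then $L:=J_{W_*}$ is given by
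$$L\binom{Z_1}{K}=\binom{(Z_1B^{1/2}+B^{1/2}Z_1^T)B^{1/2}}{KB-A_\perp K}. \tag{4}$$
Its kernel is exactly the vertical space. For the principal subspace, (4) also shows that $L\succeq0$.

Consequently, for $W$ near $\mathcal W$, the operator $P_WJ_WP_W$ is invertible on $\mathcal H_W$. Let $T_W$ be its inverse there, extended by zero on the vertical space. It is self-adjoint, continuous in $W$ and uniformly bounded. The next proposition is the usual Schur complement reduction at a singular zero (cf. [2]).

**Proposition 2.1.** *Let $W$ be near $\mathcal W$, write $g=g(W)$, and define*
$$S_W(\Omega',\Omega)=\operatorname{tr}(\Omega'^TC(W)\Omega)-\langle g\Omega',T_W(g\Omega)\rangle,\qquad \ell_W(\Omega')=\langle g\Omega',T_Wg\rangle .$$
*Then $Z=H+W\Omega$, with $H\in\mathcal H_W$, solves $J_WZ=-g$ if and only if*
$$H=-T_W(g+g\Omega),\qquad S_W(\cdot,\Omega)=\ell_W. \tag{5}$$
*Every solution makes $g^TZ$ symmetric, and $J_W$ is invertible if and only if $S_W$ is nondegenerate.*

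*Proof.* By (3), the horizontal part of the Newton equation is the first equation in (5). By (3) and self-adjointness, the vertical part says that $\langle g\Omega',Z\rangle=0$ for all $\Omega'$, that is, $g^TZ$ is symmetric. Substituting for $H$ gives the second equation. The same elimination applied to $J_WZ=0$ gives the last claim. $\square$

The *pair sums* of a symmetric matrix $C$ with eigenvalues $\nu_i$ are the numbers $\nu_i+\nu_j$, $i<j$. In an eigenbasis of $C$,
$$\operatorname{tr}(\Omega^TC\Omega)=\sum_{i<j}(\nu_i+\nu_j)\Omega_{ij}^2. \tag{6}$$
To leading order, the Jacobian is thus singular where a pair sum of $C(W)$ vanishes.

## 3 Two consecutive Newton steps

In this section we assume that
$$p=2,\qquad\text{or}\qquad p=3\ \text{ and }\ \chi<4. \tag{7}$$
Let $W$ be near $\mathcal W$, suppose that the Newton step $Z$ at $W$ is defined and small, and put $Y=W+Z$. We first show that $S_Y$ is positive definite, and then bound the step at $Y$. Both estimates need weights, because $S_Y$ can be arbitrarily ill conditioned.

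Change coordinates orthogonally on both sides so that
$$Y=\binom R0,\qquad R=\operatorname{diag}(r_1,\dots,r_p),\qquad Z=(z_{ij})=\binom{\xi+\omega}{K},$$
with $\xi$ symmetric and $\omega$ skew-symmetric. (The matrix $A$ need not be diagonal in these coordinates.) The $r_i$ are close to the numbers $\sqrt{b_i}$. They are therefore uniformly separated, and for $p=3$ their ratios stay uniformly below $2$. Set
$$\Gamma=K^TK,\qquad a_i^2=\sum_l(\xi_{il}^2+\omega_{il}^2),\qquad d_i^2=a_i^2+\Gamma_{ii},$$
and order the indices so that $d_1\ge\dots\ge d_p$. Note that $\sum d_i^2=\|Z\|^2$. Define
$$|\Omega|_a^2=\sum_{i,j}a_i^2\Omega_{ij}^2,\qquad |\Omega|_d^2=\sum_{i,j}d_i^2\Omega_{ij}^2\ \ge\ \tfrac12d_{p-1}^2\|\Omega\|^2. \tag{8}$$
From now on in this section, $g$, $C$ and $T$ are evaluated at $Y$ unless indicated otherwise. For $j\le p$, row $j$ and column $j$ of $Z$ have norm at most $\sqrt2\,d_j$. Hence (2) gives
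$$\|ge_j\|\le c\|Z\|d_j,\qquad \|g\|\le c\|Z\|^2,\qquad \|g\Omega\|\le c\|Z\|\,|\Omega|_d. \tag{9}$$

**The weight $d_{p-1}$ is positive.** Since $J_W$ is invertible, (3) shows that $g(W)\Omega\ne0$ for all $\Omega\neq0$. In particular $Z\ne0$, which settles the case $p=2$. If $p=3$ and $d_2=0$, then rows and columns $2,3$ of $Z$ vanish. For $j=2,3$, we obtain $We_j=Ye_j$ and $W^TWe_j=r_j^2e_j$, so that $g(W)e_j=g(Y)e_j=0$ by (9). Taking $\Omega=e_2e_3^T-e_3e_2^T$ gives a contradiction.

**A decomposition of $C$.** By (2),
$$C_{ij}=r_i\sum_{l=1}^p\big(r_jz_{il}z_{jl}+r_lz_{il}z_{lj}+r_iz_{li}z_{lj}\big)+r_i^2\Gamma_{ij}+O(\|Z\|d_id_j).$$
We use the symmetry of $C$ twice. First, $C_{ij}-C_{ji}=0$ and the separation of the $r_i$ imply
$$|\Gamma_{ij}|\le c\,(a_ia_j+\|Z\|d_id_j),\qquad i\ne j. \tag{10}$$
Second, $C_{ij}=(r_jC_{ij}+r_iC_{ji})/(r_i+r_j)$. Inserting $z_{il}=\xi_{il}+\omega_{il}$ and $z_{li}=\xi_{il}-\omega_{il}$ into this weighted mean, we find that the mixed terms cancel:
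$$C_{ij}=C^\xi_{ij}+C^\omega_{ij}+(R\Gamma R)_{ij}+O(\|Z\|d_id_j), \tag{11}$$
where
$$C^\xi_{ij}=2r_ir_j\sum_l\Big(1+\frac{r_l}{r_i+r_j}\Big)\xi_{il}\xi_{jl},\qquad C^\omega_{ij}=2r_ir_j\sum_l\Big(1-\frac{r_l}{r_i+r_j}\Big)\omega_{il}\omega_{jl}.$$

The Cauchy matrix $\big(1/(r_i+r_j)\big)$ is positive definite, being the Gram matrix of the independent functions $e^{-r_it}$ in $L^2(0,\infty)$. Applying this to each summand of $C^\xi$ gives
$$C^\xi\succeq\gamma\operatorname{diag}\Big(\sum_l\xi_{il}^2\Big). \tag{12}$$

The matrix $C^\omega$ may be indefinite, but we claim that its pair sums are positive when $\omega\ne0$. Its diagonal entries are $\sum_lh_{il}\omega_{il}^2$, where $h_{il}=r_i(2r_i-r_l)$. For $p=2$, the only pair sum is
$$\operatorname{tr}C^\omega=2(r_1^2-r_1r_2+r_2^2)\,\omega_{12}^2>0 .$$

For $p=3$, the condition $\chi<4$ makes every $h_{il}$ positive, so the trace is again positive. The sum $\sigma_2$ of the principal $2\times2$ minors of $C^\omega$ is a quadratic form in $\omega_{12}^2,\omega_{13}^2,\omega_{23}^2$. The coefficient of $\omega_{ij}^4$ is $h_{ij}h_{ji}>0$. For the mixed coefficients, symmetry and homogeneity allow us to consider only $\omega_{13}^2\omega_{23}^2$, with $(r_1,r_2,r_3)=(x,y,1)$ and $\frac12<y\le x<2$. Its coefficient is
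$$h_{13}h_{32}+h_{23}h_{31}+\Big[h_{13}h_{23}-4x^2y^2\Big(1-\frac1{x+y}\Big)^2\Big].$$
The bracket equals
$$-\frac{xy\,(2x+2y-1)(x-y)^2}{(x+y)^2}\ \ge\ -x(x-y)^2,$$
whereas $h_{13}h_{32}=x(2x-1)(2-y)\ge2x(x-y)^2$. The mixed coefficients are therefore positive, and $\sigma_2>0$. It follows that $\operatorname{tr}C^\omega=(\|C^\omega\|^2+2\sigma_2)^{1/2}$ exceeds every eigenvalue of $C^\omega$. Each pair sum is the trace minus one eigenvalue, so the claim is proved.

By compactness, (6) now gives $\operatorname{tr}(\Omega^TC^\omega\Omega)\ge\gamma\|\omega\|^2\|\Omega\|^2$. Together with (12), this yields
$$\operatorname{tr}\big(\Omega^T(C^\xi+C^\omega)\Omega\big)\ge\gamma|\Omega|_a^2.$$
The term $\operatorname{tr}(\Omega^TR\Gamma R\Omega)$ is nonnegative. By (10), it is also at least $(\gamma-c\|Z\|)|\Omega|_d^2-c|\Omega|_a^2$. Thus (11) gives, for every $\vartheta\in[0,1]$,
$$\operatorname{tr}(\Omega^TC\Omega)\ge(\gamma-c\vartheta)|\Omega|_a^2+(\gamma\vartheta-c\|Z\|)|\Omega|_d^2.$$
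Fix a small $\vartheta>0$ and use (9) on the second term of $S_Y$. For small $Z$, we obtain
$$S_Y(\Omega,\Omega)\ge\gamma|\Omega|_d^2. \tag{13}$$
Since $d_{p-1}>0$, the Jacobian $J_Y$ is invertible.

**The right-hand side.** We next show that
$$|\ell_Y(\Omega)|\le c\|Z\|^2d_{p-1}|\Omega|_d. \tag{14}$$
For $p=2$, this follows from (9) and $\|Z\|\le\sqrt2\,d_1$.

For $p=3$, let $\Pi$ be the orthogonal projector onto $\{ze_1^T: z\in\mathbb R^n,\ z_2=z_3=0\}$, which is a subspace of $\mathcal H_Y$. On this subspace,
$$J_Y(ze_1^T)=\big(r_1^2z+r_1z_1Ye_1+(YY^T-A)z\big)e_1^T .$$
For $j=2,3$, the $j$th entry of the vector in parentheses is $(ge_j)^Tz/r_j$. Hence $(I-\Pi)J_Y\Pi$ has norm at most $c\|Z\|d_2$. By self-adjointness, a bound of the same form holds for the commutator $[\Pi,P_YJ_YP_Y]$, and thus for
$$[\Pi,T]=-T\,[\Pi,P_YJ_YP_Y]\,T .$$

The matrix $(I-\Pi)g$ consists of columns $2,3$ of $g$ and of the entries $g_{21},g_{31}$. The symmetry of $C$ gives $g_{j1}=r_1g_{1j}/r_j$ for $j=2,3$. So $\|(I-\Pi)g\|\le c\|Z\|d_2$ by (9), and the commutator bound implies
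$$\|(I-\Pi)Tg\|\le c\|Z\|d_2.$$
Moreover, since $\|Z\|\le\sqrt3\,d_1$,
$$\|\Pi(g\Omega)\|\le\|g\Omega e_1\|\le c\|Z\|d_2\big(|\Omega_{21}|+|\Omega_{31}|\big)\le c\,d_2|\Omega|_d .$$
Now (14) follows from (9) and
$$|\ell_Y(\Omega)|\le\|\Pi(g\Omega)\|\,\|Tg\|+\|g\Omega\|\,\|(I-\Pi)Tg\|.$$

Finally, let $H+Y\Omega$ be the Newton step at $Y$. Then $S_Y(\Omega,\Omega)=\ell_Y(\Omega)$, so (13) and (14) give $|\Omega|_d\le c\|Z\|^2d_{p-1}$. By (8), the factor $d_{p-1}$ cancels and $\|\Omega\|\le c\|Z\|^2$. By (5) and (9), also $\|H\|\le c\|Z\|^2$. We have proved the following.

**Proposition 3.1.** *Assume (7). There are $\rho_0,c>0$ with the following property. If $\operatorname{dist}(W,\mathcal W)\le\rho_0$, the Newton step $Z$ at $W$ is defined, and $\|Z\|\le\rho_0$, then the Newton step at $W+Z$ is defined and has norm at most $c\|Z\|^2$.*

No bound on $J_W^{-1}$ is required.

## 4 Quadratic convergence for two and three columns

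**Theorem 4.1.** *Suppose that $p=2$, or that $p=3$ and $\chi<4$. There is $\rho>0$ such that the following hold.*

*(a) If $\operatorname{dist}(X_0,\mathcal S)\le\rho$, $X_1$ is defined, and $\|X_1-X_0\|\le\rho$, then all iterates (1) are defined. They converge to a point $X_\infty\in\mathcal S$, and*
$$\|X_{k+1}-X_\infty\|\le c\|X_k-X_\infty\|^2\qquad(k\ge0).$$

*(b) For every $X_*\in\mathcal S$, the hypotheses of (a) hold on the ball $\|X_0-X_*\|\le\varepsilon$ outside a subset of relative volume $O(\varepsilon)$, as $\varepsilon\to0$.*

*Proof.* (a) For small $\rho$, Proposition 3.1 shows by induction that the steps satisfy $\|Z_{k+1}\|\le c\|Z_k\|^2\le\frac14\|Z_k\|$ and that the iterates stay within $\rho_0$ of $\mathcal W$. They converge, by (2), to a zero $W_\infty$ near $\mathcal W$, which must lie in $\mathcal W$. The rate follows from $\frac23\|Z_k\|\le\|W_k-W_\infty\|\le\frac43\|Z_k\|$.

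(b) On the image of the ball, $\|g(W)\|\le c\varepsilon$. Suppose that all pair sums of $C(W)$ exceed $\alpha\varepsilon^2$ in modulus, where $\alpha$ is a large constant. By (5) and (6), the step is defined, with $\|\Omega\|\le c/\alpha$ and $\|H\|\le c\varepsilon$. So (a) applies for a suitable fixed $\alpha$ and all small $\varepsilon$.

It remains to bound the volume of the other points. We have $\mathrm DC(W_*)[W_*]=2B^2\succ0$. Near $W_*$, the ordered eigenvalues of $C$ therefore increase at a rate of at least $\gamma$ along every line with direction $W_*$. On such a line, each pair sum has modulus at most $\alpha\varepsilon^2$ only on an interval of length $O(\varepsilon^2)$. By Fubini's theorem, the excluded volume is $O(\varepsilon^{np+1})$. $\square$

Replacing $A$ by $A+\sigma I$, $\sigma>0$, leaves the full-rank zeros unchanged, and $\chi\to1$ as $\sigma\to\infty$. For $p=3$, the hypothesis can thus always be met by a shift.

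For the two-dimensional principal subspace, the iteration also recovers from a first step of any length.

**Theorem 4.2.** *Let $p=2$, and let $\mathcal S$ correspond to the two largest eigenvalues of $A$. Then $\mathcal S$ has a neighborhood in which every $X_0$ with $\mathrm DF(X_0)$ invertible generates a well-defined sequence (1) that converges Q-quadratically to a point of $\mathcal S$.*

*Proof.* Call a point *good* if its Newton sequence has the stated property. Fix $W_*\in\mathcal W$ and $t_0>1$. We first show that there is $\eta>0$ such that $tV$ is good whenever $t\ge t_0$ and $\|V-W_*\|\le\eta$.

For $t>1$, the operator $J_{tW_*}=L+(t^2-1)M_{W_*}$ is positive definite, and Newton's method maps $tW_*$ to $t_+W_*$, where $t_+=2t^3/(3t^2-1)$. This scalar iteration decreases to $1$. By continuity of finitely many steps and Theorem 4.1(a), every $tW_*$ with $t>1$ has a neighborhood of good points. Compactness then covers any bounded range $t_0\le t\le t_1$.

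For large $t$, the Newton iterate of $tV$ is $t_+\Psi(V,t^{-2})$, where
$$\Psi(V,\sigma)=\tfrac{3-\sigma}2\big(V-(M_V-\sigma A)^{-1}(VV^TV-\sigma AV)\big).$$
This map is smooth near $(W_*,0)$, with $\Psi(V,0)=V$ and $\Psi(W_*,\sigma)=W_*$. Hence
$$\|\Psi(V,\sigma)-W_*\|\le(1+c\sigma)\|V-W_*\|.$$
Fix a large $t_1\ge\frac32t_0$. While $t>t_1$, it decreases geometrically, so the product of the factors $1+ct^{-2}$ is bounded independently of the initial $t$. The iteration therefore reaches the range $[t_0,t_1]$ with $\|V-W_*\|\le c\eta$. This proves the assertion.

If the theorem were false, there would be points $W^{(j)}\to W_*\in\mathcal W$ whose steps $H_j+W^{(j)}\Omega_j$ are defined, but which are not good. By Theorem 4.1(a) and (5), $\|\Omega_j\|$ stays away from zero for large $j$. Since $p=2$, we can write $I+\Omega_j=t_jQ_j$ with $Q_j\in\mathrm O_2$ and $\liminf t_j>1$. By (5), $H_j/t_j\to0$. The next iterate is thus $t_jV_jQ_j$ with $V_j\to W_*$. It is good for large $j$, a contradiction. $\square$

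## 5 The leading-order iteration

We now allow any $p\ge2$. Fix $W_*\in\mathcal W$, use the coordinates of (4), and write $q=q_{W_*}$. Call $G\in\mathcal H_{W_*}$ *regular* if no pair sum of $W_*^TG$ vanishes. The nonregular $G$ form a proper algebraic subset. For regular $G$, (4) and (6) show that the linear conditions
$$LZ=-G,\qquad \operatorname{skew}(G^TZ)=0 \tag{15}$$
have a unique solution $Z(G)$, which is rational in $G$. Define $\Phi(G)=q(Z(G))$.

**Proposition 5.1.** *Suppose that $W_\varepsilon\to W_*$ and $g(W_\varepsilon)/\varepsilon\to G$ as $\varepsilon\downarrow0$, with $G$ regular. Then the Newton step $Z_\varepsilon$ at $W_\varepsilon$ is defined for small $\varepsilon$, and*
$$Z_\varepsilon/\varepsilon\to Z(G),\qquad g(W_\varepsilon+Z_\varepsilon)/\varepsilon^2\to\Phi(G).$$
*The conclusions are uniform if the hypotheses hold uniformly for $G$ in a compact set of regular matrices.*

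*Proof.* The forms $S_{W_\varepsilon}/\varepsilon$ converge to the nondegenerate form $\operatorname{tr}(\Omega'^TW_*^TG\,\Omega)$, and $\ell_{W_\varepsilon}/\varepsilon^2$ converges. By Proposition 2.1, the step is defined and $Z_\varepsilon/\varepsilon$ converges to a solution of (15). Now apply (2). Each of these limits is uniform under the stated condition. $\square$

Taking $W_\varepsilon=W_*+\varepsilon E$ realizes $G=LE$, and $L$ maps onto $\mathcal H_{W_*}$. Since residuals are horizontal, it follows that $\Phi$ takes its values in $\mathcal H_{W_*}$.

**Theorem 5.2.** *Let $p\ge2$ and $X_*\in\mathcal S$. For almost every $E\in\mathbb R^{n\times p}$ and every fixed $k$, the first $k$ Newton steps from $X_0=X_*+\varepsilon E$ are defined for all small $\varepsilon>0$. As $\varepsilon\downarrow0$, the iterate $X_k$ tends to $X_*$, and $\varepsilon^{-2^k}F(X_k)$ has a finite nonzero limit.*

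*Proof.* By repeated use of Proposition 5.1, it suffices to show that all iterates of almost every $G$ under $\Phi$ are regular.

The matrix $G_0=LW_*$ is regular, because $W_*^TG_0=2B^2$, and $Z(G_0)=-W_*$. The derivative $\mathrm DZ(G_0)$ is injective, because $LZ(G)=-G$. Also, $\mathrm Dq(-W_*)=-2M_{W_*}$ is invertible. Thus the rational function $\det\mathrm D\Phi$ is not identically zero, and $\Phi$ is a local diffeomorphism almost everywhere. Preimages of null sets under $\Phi$ are therefore null. Applying this repeatedly to the nonregular set completes the proof. $\square$

The map $\Phi$ also shows that neither the restriction on $p$ nor the constant $4$ in Theorem 4.1(a) can be improved.

**Theorem 5.3.** *Suppose that $p=3$ and $\chi>4$, or that $p\ge4$. Let $X_*\in\mathcal S$ and $\delta>0$. There is $X_0$ such that $X_1$ is defined, both lie within $\delta$ of $X_*$, and the Newton equation at $X_1$ has no solution. There is also a nonempty open set of $X_0$ for which $X_1$ and $X_2$ are defined and*
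$$\|X_0-X_*\|<\delta,\qquad\|X_1-X_*\|<\delta,\qquad\|X_2-X_1\|>1/\delta .$$

*Proof.* We construct a path of starting points along which the smallest eigenvalue of $S_Y$, at the next iterate $Y$, changes sign, while $\ell_Y$ does not vanish on its eigenvector.

*Choice of parameters.* Let $\mu$ be the first diagonal entry of $A_\perp$. Given $\theta\in\mathbb R$ and $s=(s_2,\dots,s_p)^T$ with $s_j=0$ for $j>4$, put
$$t_j=(\theta-b_j/b_1)s_j,\qquad m=s+t,\qquad\tilde m_j=\frac{m_j}{b_j-\mu},\qquad N_0=tt^T+\theta ss^T .$$
Consider the block of $N_0$ indexed by $2,\dots,\min(p,4)$. Let $v,w$ be orthonormal eigenvectors for its two smallest eigenvalues, padded with zeros as needed, and let $\Omega_\infty=vw^T-wv^T$. We choose $s$ and $\theta$ so that the sum of these two eigenvalues is negative and
$$m^T\Omega_\infty\tilde m\ne0. \tag{16}$$

If $p=3$, label the eigenvalues so that $\beta=b_2/b_1<\frac14$. For $s=(1,0)^T$ and $\theta=\beta-\frac12$, we have $\operatorname{tr}N_0=\beta-\frac14<0$. Perturb $s_3$ and $\theta$ slightly so that $m_2m_3\neq0$. Since $b_2\ne b_3$, the vectors $m$ and $\tilde m$ are then independent, which gives (16).

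If $p\ge4$, take $s_2=s_3=s_4=1$ and $\theta<0$ close to zero. As $s$ and $t$ are independent, the block has one negative, one zero and one positive eigenvalue. Its null vector $w$ is orthogonal to $(1,1,1)$ and $(b_2,b_3,b_4)$, hence to $m$. We have
$$\tilde m_j=-\frac1{b_1}+\frac{1+\theta-\mu/b_1}{b_j-\mu},\qquad j=2,3,4,$$
and $1+\theta-\mu/b_1\ne0$ for small $\theta$. The function $b\mapsto1/(b-\mu)$ cannot agree with an affine function at three points, so $w^T\tilde m\ne0$. As $\theta\uparrow0$, the vector $v$ tends, up to sign, to a unit vector in $\operatorname{span}(s,t)$ orthogonal to the limit of $t$. Thus $m^Tv\neq0$ for small $\theta$, and (16) holds.

Write the negative sum as $-6\tau_*^2$, with $\tau_*>0$. For $\tau\in[\tau_*/2,2\tau_*]$, let $\Lambda$ be diagonal, with $\Lambda_{jj}=\tau$ for $2\le j\le\min(p,4)$ and $\Lambda_{jj}=3\tau_*$ for $j>4$. The two smallest eigenvalues of $N=N_0+3\Lambda^2$ belong to $v,w$. They are separated from any others, and their sum is $6(\tau^2-\tau_*^2)$.

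*The starting directions.* For $E=\binom{B^{-1/2}U}{K}$, direct multiplication gives
$$W_*^TLE=UB+BU^T,\qquad \operatorname{skew}\big((LE)^TE\big)=\operatorname{skew}(U^2+BE^TE),$$
$$q(E)=\binom{B^{-1/2}(UU^T+U^2+BE^TE)}{K(U+U^T)}. \tag{17}$$
Take
$$U=\begin{pmatrix}u&s^T\\ t&\Lambda\end{pmatrix},$$
with $u$ so large that $UB+BU^T\succ0$ for all $\tau$. Then $LE$ is regular. Let the first row of $K$ be $(\kappa,\,x^T/\kappa)$, where $\kappa$ is large, and let its other rows vanish. Since $b_1\neq b_j$ for $j\ge2$, there is a unique $x=x(\tau)$, continuous in $\tau$ and independent of $\kappa$, for which the first row and first column of $U^2+BE^TE$ agree. The trailing block of this matrix is $\theta ss^T+2\Lambda^2+O(\kappa^{-2})$. Here and below, estimates as $\kappa\to\infty$ are uniform in $\tau$.

Hence $\operatorname{skew}((LE)^TE)=O(\kappa^{-2})$. As $W_*^TLE$ does not depend on $\kappa$, (15) gives $Z(LE)=-E+W_*\Omega$ with $\Omega=O(\kappa^{-2})$. So $-Z(LE)$ has the same block $K$ as $E$, and its block $U$ differs by $O(\kappa^{-2})$. By (17), the matrix $G_+=\Phi(LE)$ satisfies
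$$C_+:=W_*^TG_+=\begin{pmatrix}b_1\kappa^2+O(1)&O(1)\\O(1)&N+O(\kappa^{-2})\end{pmatrix},$$
and the only nonzero row of its lower block is $\kappa\,(2u,m^T)+O(\kappa^{-1})$.

The $p-1$ smallest eigenvalues of $C_+$ tend to those of $N$. By (6), for large $\kappa$, the smallest eigenvalue of the form $\operatorname{tr}(\Omega^TC_+\Omega)$ is simple for all $\tau$, negative at $\tau_*/2$, and positive at $2\tau_*$. Its suitably normalized eigenvector $\Omega_\tau$ tends to $\Omega_\infty$. We claim that
$$\kappa^{-2}\langle G_+\Omega_\tau,T_{W_*}G_+\rangle\to m^T\Omega_\infty\tilde m. \tag{18}$$
By (4), $T_{W_*}$ acts separately on the upper and lower blocks, and the lower blocks give the stated limit. The upper block of $G_+\Omega_\tau$ is $B^{-1/2}C_+\Omega_\tau$. It is bounded and its first row tends to zero, because $\Omega_\tau$ is formed from eigenvectors of $C_+$ whose eigenvalues are bounded and whose first entries tend to zero. The upper block of $\kappa^{-2}T_{W_*}G_+$ tends to a multiple of $e_1e_1^T$. The upper blocks thus contribute nothing in the limit, which proves (18). Fix $\kappa$ so large that, in addition, the left side of (18) is nonzero for all $\tau$.

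*Return to the exact iteration.* By Proposition 5.1, for small $\varepsilon$ the Newton iterate $Y$ of $W_*+\varepsilon E(\tau)$ is defined for all $\tau$. Moreover, $Y\to W_*$ and $g(Y)/\varepsilon^2\to G_+$ uniformly. Therefore
$$\varepsilon^{-2}S_Y(\Omega,\Omega)\to\operatorname{tr}(\Omega^TC_+\Omega),\qquad\varepsilon^{-4}\ell_Y(\Omega)\to\langle G_+\Omega,T_{W_*}G_+\rangle .$$
For small fixed $\varepsilon$, the smallest eigenvalue of $S_Y$ is thus simple and changes from negative to positive along the path, and $\ell_Y$ does not vanish on its eigenvector. Let $\bar\tau$ be the largest zero of this eigenvalue. At $\bar\tau$, system (5) has no solution.

For $\tau>\bar\tau$, the step at $Y$ is defined. Its norm tends to infinity as $\tau\downarrow\bar\tau$, since a finite accumulation point would solve the Newton equation at $\bar\tau$. The open set is obtained by continuity of the first two steps. $\square$

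## 6 Rounding errors

The experiment in [1, §5] has $n=6$, $p=3$ and $X_0=X_*+10^{-6}E$ with Gaussian $E$. It runs for 50 iterations in double precision. This is the type of starting point covered by Theorem 5.2, so one expects the residual to reach rounding level after about two steps. The next proposition applies from then on.

**Proposition 6.1.** *Let $W$ be near $\mathcal W$, with $g=g(W)\neq0$. Suppose that $Z=H+W\Omega$, $H\in\mathcal H_W$, solves the perturbed equation $J_WZ=-g+\Delta$. Then*
$$\|Z\|\ge\frac{\|\operatorname{skew}(W^T\Delta)\|}{\|g\|},\qquad\|H\|\le c\big(\|g\|(1+\|Z\|)+\|\Delta\|\big).$$

*Proof.* As in Proposition 2.1, the vertical part of the equation reads $\operatorname{skew}(g^TZ)=\operatorname{skew}(W^T\Delta)$, and the horizontal part reads $H=-T_W(g+g\Omega-\Delta)$. $\square$

Once the residual is no larger than the vertical part of its own error, the step has length of order at least one and is almost entirely vertical, whatever the working precision. This agrees with the report in [1] of a large component $X\Omega$ alongside very small other components. We have not rerun that experiment, so attributing its outcome to rounding is an interpretation.

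## 7 Conclusion

The degeneracy of the zeros of Oja's vector field does not by itself prevent quadratic convergence of the plain Newton method. For two columns, and for three columns with eigenvalue ratio below four, each short step near a full-rank zero places the next iterate where the Jacobian is invertible and the next step is quadratically small. This property fails for three columns with ratio above four, and for four or more columns whatever the simple spectrum. The geometric method of [1], like the Grassmann-based Newton methods [4], has a nonsingular equation at the solution for every $p$, and so is not exposed to the amplification of errors in Proposition 6.1.

Two questions remain. We have not decided the borderline case $p=3$, $\chi=4$. Also, in the cases of Theorem 5.3, we control only a fixed number of steps from a generic direction. We do not know whether the starting points from which the whole sequence converges still have density one at the zeros.
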